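# Stochastic Gradient Descent on the Normalized Bigram Model: Self-Tuned Learning Rates and a Near-Linear Critical Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear bigram model, the most frequent token caps the learning rate and the rare tokens determine how long training takes. Under Zipf's law this forces a number of SGD steps polynomial in the vocabulary size, which limits the useful batch size. We prove that the obstruction disappears when the embedding is followed by a normalization layer and the learning rate is warmed up exponentially, or equivalently when weight decay is used. With $N$ samples, plain mini-batch SGD then attains the batch-size-one bias–variance scaling law of the linear model in $O(\log^2N)$ steps. The critical batch size is therefore $N$ up to logarithmic factors. The method uses one global learning rate, no momentum and no knowledge of the token frequencies. The guarantee holds token by token, for every frequency distribution, and for a class of smooth frozen heads that includes cross-entropy. The proof shows that each frequent row is driven to its own stability threshold, and that mini-batch noise prevents it from passing far beyond that threshold. Without normalization, or without a rising learning rate, polynomially many steps are necessary.

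## 1. Introduction

Token imbalance is a leading explanation for the poor performance of SGD on language models. Kunstner and Bach [10] made this explanation quantitative in the linear bigram model with frequencies $\pi_i\propto i^{-\alpha}$. At $\alpha=1$, gradient descent needs nearly $V$ steps to fit a vocabulary of size $V$, and their model of sign descent needs about $\sqrt V$. A separation between the two methods also holds under cross-entropy [2].

Bian, Drusvyatskiy and Wang [3] added mini-batch noise and computed the cost in data parallelism. For $\alpha=1$ and a budget of $N$ samples, they find a critical batch size (CBS) of order $(\log V)^3$ until the whole vocabulary is active, and $\sqrt{N/V}(\log V)^{3/2}$ afterwards. Related analyses cover learning-rate schedules [5] and show that momentum enlarges the CBS [7, 16, 21]. For all these linear methods, the number of steps remains polynomial in the imbalance. The established remedy gives each token its own learning rate [6, 11].

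These analyses leave out normalization, which is now often placed directly after the embedding table [8]. Normalization is known to act on the learning rate. The norm of a scale-invariant weight grows with its squared gradients, much as in AdaGrad [1, 20, 22]. Weight decay is equivalent to an exponentially rising learning rate [12], and it balances the rotation speeds of different neurons [9]. The closest result to ours is that of Li et al. [13], who prove stationarity bounds for SGD with weight decay that depend only logarithmically on the scale of the loss. Such bounds do not give the $1/n$ error for a token seen $n$ times, which a CBS calculation requires. There is also a dynamical obstacle. The norm responds only after a large step has been taken. A row resting at its optimum can therefore acquire an unstable learning rate, be thrown far away, and then be frozen by its inflated norm. Destabilizations of this kind are observed in practice [14].

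We control these effects in the bigram model. As in [3], one-hot inputs decouple the rows, although each row now follows a nonlinear recursion with a random step size. A frequent row reaches the edge of stability [4, 15]. We show that label noise exposes the instability within $O(\log N)$ steps. If the learning rate rises slowly on that time scale, the resulting bursts are small and leave the row with a step size suited to its frequency.

Our contributions are the following:

1. **Per-token risk in $O(\log^2N)$ steps** (Theorem 3). We bound the error of every row in terms of its own sample count, with no dependence on the batch size or on the other frequencies.

2. **Near-linear critical batch size** (Corollaries 4 and 5). The batch-size-one scaling law of [3] persists up to $b\asymp N/\log^2N$. When data are plentiful, the risk also attains the leading constant of empirical counting.

3. **Both ingredients are needed** (Proposition 6). Removing either normalization or warm-up restores a polynomial lower bound on the number of steps.

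## 2. Model and SGD Dynamics

A sample consists of a token $x\in[V]$, with $\mathbb P(x=i)=\pi_i>0$, and a one-hot label $y$ with $\mathbb E[y\mid x=i]=q_i$. The *power-law model* of [3, 10] is the case in which $V\ge2$, $\pi_i=z^{-1}i^{-\alpha}$, $z=\sum_{k\le V}k^{-\alpha}$, and every $q_i$ is a permutation of $\pi$. Under squared loss, a prediction table $W$ has excess risk
$$\mathcal E(W)=\tfrac12\sum_i\pi_i\|W_{i,:}-q_i\|^2 .$$
The relative risk of an output $\hat W$ is $r_{\rm total}=\mathbb E[\mathcal E(\hat W)]/\mathcal E(0)$.

The linear model trains $W$ directly. In the *normalized model*, token $i$ has a trainable embedding $w_i\in\mathbb R^d$, and a frozen head receives $u_i=w_i/\|w_i\|$ and incurs a loss $\ell(u_i,y)$. Our main example is the *linear head*
$$u=(u^0,u^+)\in\mathbb R\times\mathbb R^V,\qquad W_{i,:}=2u_i^+,\qquad \ell(u,y)=\tfrac12\|2u^+-y\|^2,\tag{1}$$
initialized at $w_i=(1,0)$. It represents every transition matrix and starts from $W=0$, so its data, loss and initial predictor are those of [3].

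Let $g(u,y)$ be the gradient of $\ell(\cdot,y)$ along the unit sphere. Let $F_i(u)$ and $G_i(u)$ be the means of $\ell(u,y)$ and $g(u,y)$ given $x=i$.

**Assumption 1 (Regular head)** *There is $K\ge1$ such that every token $i$ has a unit vector $u_i^\star$ and a radius $R_i$ with the following properties.*

*(a) We have $\|g(u,y)\|\le K$. The function $F_i$ has a $C^4$ extension to the unit ball whose derivatives of orders one to four have operator norm at most $K$.*

*(b) On the spherical cap $\|u-u_i^\star\|\le R_i$, we have $\langle G_i(u),u-u_i^\star\rangle\ge\|u-u_i^\star\|^2/K$. The initialization satisfies $\|u_{i,0}-u_i^\star\|\le R_i-1/K$.*

*(c) The spherical Hessian of $F_i$ at $u_i^\star$ has at most $K$ distinct eigenvalues. For $\|u-u_i^\star\|\le1/K$, the projection of $g(u,y)$ onto its top eigenspace has total variance at least $1/K$ given $x=i$.*

The assumption places no condition on $\pi$.

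**Lemma 2 (Examples)** *(a) If all entries of all $q_i$ are at most $1-\chi$ for some $\chi>0$, the linear head satisfies Assumption 1 with $K$ depending only on $\chi$. Moreover,
$$4\|u_{i,0}-u_i^\star\|^2\le\|q_i\|^2(1+\|q_i\|^2).$$
In the power-law model, $K$ depends only on $\alpha$.*

*(b) If all label probabilities are at least $q_{\min}>0$, a softmax head with cross-entropy loss and a suitable fixed gain satisfies Assumption 1 with $K$ depending only on $q_{\min}$.*

We run $T$ steps of SGD on fresh batches of size $b$, starting from $\|w_{i,0}\|=1$:
$$w_{i,t+1}=w_{i,t}-\frac{\eta_t}{b\|w_{i,t}\|}\sum_{l=1}^b\mathbf 1\{x_t^{(l)}=i\}\,g(u_{i,t},y_t^{(l)}).$$
The factor $1/\|w_{i,t}\|$ comes from the chain rule. Put $N=bT\ge3$ and $L=\log N$. For a small constant $c_*$ and a per-sample learning rate $\tau$, the schedule is
$$\gamma=\frac{c_*}{L},\qquad t_1=\Big\lceil\frac L\gamma\Big\rceil,\qquad
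\eta_t=\begin{cases}\tau b\,e^{-\gamma(t_1-t)},&t<t_1,\\ c_*\tau b,&t\ge t_1.\end{cases}\tag{2}$$
By the rescaling of [12], the first phase yields the same predictions as a constant learning rate with weight decay factor $e^{-\gamma/2}$ per step.

The output $\bar u_i$ is the average of $u_{i,t}$ over $2t_1\le t<T$. For the linear head, this gives the corresponding average $\bar W$ of the prediction tables.

## 3. Main Results

Row $i$ moves on the sphere with effective step size $\eta_t\pi_i/\|w_{i,t}\|^2$. During warm-up this quantity rises until the row starts to oscillate, after which the growth of $\|w_{i,t}\|^2$ offsets further increases in $\eta_t$. The global learning rate can thus climb to the value that the rare rows need.

**Theorem 3 (Per-token risk)** *Under Assumption 1, there are $c_*,C>0$, depending only on $K$, such that the following holds. Let $T\ge4t_1$ and $0<\tau\le c_*/\log T$. For every distribution $\pi$, batch size $b$ and token $i$, with $n_i=N\pi_i$,*
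$$\mathbb E\|\bar u_i-u_i^\star\|^2\le C\Big(\underbrace{\|u_{i,0}-u_i^\star\|^2\min\{1,(\tau n_i)^{-2}\}}_{\text{bias}}+\underbrace{\min\{\tau^2n_i,\;1/n_i\}}_{\text{variance}}\Big).\tag{3}$$
*If also $b\pi_i\ge\max\{TL,1/\tau\}$, then with probability at least $1-C/n_i^2$ we have $\|w_{i,t}\|^2\asymp\tau b\pi_i$ for all $t_1\le t\le T$.*

The condition $T\ge4t_1$ asks for only $O(\log^2N)$ steps. The last statement identifies the mechanism: the squared norms of frequent embeddings become proportional to their frequencies, so SGD applies the preconditioner $\mathrm{diag}(\pi)^{-1}$ to them, up to constants.

**Corollary 4 (Bias and variance scaling)** *In the power-law model with the linear head, under the conditions of Theorem 3 and with constants depending only on $\alpha$,*
$$\mathbb E[\mathcal E(\bar W)]\lesssim\mathcal E(0)\sum_i\pi_i\min\{1,(\tau N\pi_i)^{-2}\}+\frac1N\sum_i\min\{1,(\tau N\pi_i)^2\}.\tag{4}$$

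The right side is the scaling law of [3, Theorem 4] for $N$ steps at batch size one and learning rate $\tau$. In the linear model, the active vocabulary after $T$ steps has size at most $T^{1/\alpha}$. Here it has size $\min\{V,(\tau N/z)^{1/\alpha}\}$, even when $T\asymp\log^2N$.

To define the CBS, we use the benchmark
$$\mathcal E_*(N)=\sum_i\min\{\mathcal E(0)\pi_i,\;1/N\}.$$
This is the order of the best risk that the scaling law of [3] gives for any batch size and learning rate. Indeed, an inactive row pays the first entry of the minimum in bias and an active row pays the second in variance, while $b=1$, $\eta=\mathcal E(0)$ attains the sum. The CBS $b_{\rm crit}(N)$ is the largest batch size at which the risk is within a fixed, sufficiently large multiple of $\mathcal E_*(N)$.

**Corollary 5 (Critical batch size)** *Consider the power-law model with the linear head, and let $T\ge4t_1$.*

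*(a) For $\tau=\min\{2\mathcal E(0),c_*/\log T\}$,*
$$\mathbb E[\mathcal E(\bar W)]\lesssim(1+\mathcal E(0)\log T)\,\mathcal E_*(N).$$
*In particular, if $\alpha\le1$ and $\log\log N\lesssim(\log V)^2$, then*
$$N/\log^2N\lesssim b_{\rm crit}(N)\le N .$$

*(b) If $\alpha=1$ and $N=V^\beta$ for a fixed $\beta\in(0,1]$, the same $\tau$ gives $r_{\rm total}\le1-\beta+O(\log\log V/\log V)$.*

*(c) For any $\alpha>0$, if $\tau=c_*/\log T$, $T/L^2\to\infty$ and $b\pi_V/(TL^2)\to\infty$, then*
$$\mathbb E[\mathcal E(\bar W)]\le(1+o(1))\frac{V(1-2\mathcal E(0))}{2N}.$$

For $\alpha>1$, part (a) loses at most a factor $\log\log N$ at $b\asymp N/\log^2N$. Part (b) turns the Zipfian law $1-\log T/\log V$ of [3, 10] into $1-\log N/\log V$, so progress is measured in samples rather than steps. The constant in part (c) is the asymptotic risk of the empirical transition frequencies. Once the rarest token has been seen polylogarithmically often, the large batch therefore wastes a vanishing fraction of the data.

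**Proposition 6 (Both ingredients are needed)** *Consider the power-law model with $\alpha\ge1$. There is $C$, depending only on $\alpha$, such that the following hold.*

*(a) In the linear model, suppose the iterates and the output are linear combinations of past mini-batch gradients with deterministic scalar coefficients. This includes any fixed schedule, momentum and averaging. Then*
$$r_{\rm total}\ge\tfrac14\sum_{i\ge CzT^9}\pi_i .$$

*(b) In the normalized model (1), let $b\ge z^2$, take any deterministic positive learning rates, and put $\Lambda=\sum_{t<T}\eta_t/\eta_0$. Every convex combination of $W_1,\dots,W_T$ has*
$$r_{\rm total}\ge\tfrac1{32}\sum_{i:\ i^\alpha\ge Cz^3\Lambda^2}\pi_i .$$

The exponent in (a) is not optimized. In (b), a nonincreasing schedule has $\Lambda\le T$, so normalization alone can at best take a square root of the step count. A linear warm-up $\eta_t\propto t+1$ has $\Lambda\le T^2$ and also needs polynomially many steps. Appendix A collects the comparison for $\alpha=1$.

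## 4. Conclusion

The polynomial cost of input-token imbalance depends on how the model is parametrized. With normalized embeddings and an exponential warm-up, plain SGD reaches the small-batch risk in $O(\log^2N)$ steps. This is consistent with the observation that adaptivity in language models matters most in the last layer and the normalization gains [23].

Our analysis needs a frozen head and one input token per sample. For a softmax head, $K$ depends on the label distribution, so we do not resolve imbalance among output classes. The constants are not optimized, we report no experiments, and we do not know whether $\log^2N$ is the smallest possible number of steps.

## Appendix A. Scaling Table

| Model and method | Steps | Source |
|---|---|---|
| Linear, constant learning rate | at least $V^{1-o(1)}$ | [3, 10] |
| Linear, any fixed schedule and momentum | at least $V^{1/9-o(1)}$ | Proposition 6(a) |
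| Normalized, nonincreasing learning rate | at least $V^{1/2-o(1)}$ | Proposition 6(b) |
| Normalized, schedule (2) | $O(\log^2V)$ | Corollary 5(b) |

Table 1: Steps needed for $r_{\rm total}\to0$ when $\alpha=1$ and $N=V$.

## Appendix B. Proofs for Preliminaries

### B.1. Proof of Lemma 2 (Examples)

**Proof** Drop the token index and write $\delta=u-u^\star$. If $F(u)=f(u^+)$ and $u^\star=(\sqrt{1-\|p\|^2},p)$, then $\langle u,u^\star\rangle=1-\|\delta\|^2/2$ gives
$$\langle G(u),\delta\rangle=\langle\nabla f(u^+),u^+-p\rangle-\tfrac12\|\delta\|^2\langle\nabla f(u^+),u^+\rangle.\tag{5}$$
The initialization $(1,0)$ has $\|\delta_0\|^2\le\|p\|^2+\|p\|^4$. In both examples, Assumption 1(a) is immediate and $g$ is Lipschitz in $u$. It therefore suffices to check the variance condition at $u^\star$.

(a) Take $p=q/2$ and $R=0.6$, so that $\|\delta_0\|<0.56$. Let $D=\|u^+-p\|$. On the cap, $u^0+u^{\star0}\ge1.13$, and hence
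$$|u^0-u^{\star0}|=\frac{\big|\|u^+\|^2-\|p\|^2\big|}{u^0+u^{\star0}}\le\tfrac43D .$$
Thus $D\ge0.6\|\delta\|$, and (5) is at least $4D(D-\|\delta\|^2/2)\ge0.7\|\delta\|^2$.

The Hessian is the form $4\|v^+\|^2$ on the tangent space. It has eigenvalue $4$ on $\{(0,v^+):v^+\perp q\}$ and eigenvalue $4(1-\|p\|^2)$ in the remaining direction. The variance in the top eigenspace is $4(1-\sum_jq_j^3/\|q\|^2)\ge4\chi$. In the power-law model, $\max_jq_j=1/z\le1/(1+2^{-\alpha})$.

(b) Suppose there are $k\ge2$ labels, so $k\le1/q_{\min}$. Use logits $\mathsf g\,Uu^+$, where $\mathsf g$ is the gain and $U$ is an isometry from $\mathbb R^{k-1}$ onto the vectors with zero sum. The optimal centered logits have norm at most $M=\sqrt k\log(1/q_{\min})$, so $\|p\|\le M/\mathsf g$. Take $R=4M/\mathsf g$.

On the cap, the logits have norm at most $5M$. There $f$ is $m\mathsf g^2$-strongly convex for some $m=m(q_{\min})>0$, and $\|\nabla f\|\le2\mathsf g$. For large $\mathsf g$, (5) is at least $(m\mathsf g^2/2-5M)\|\delta\|^2\ge\|\delta\|^2$. The Hessian has at most $k$ eigenvalues. By the Fisher identity it equals the gradient covariance at $u^\star$, which gives the variance condition. ■

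## Appendix C. Stochastic Gradient Analysis

Through Appendix E we fix a token and drop its index. Constants $c,C$ and implied constants depend only on $K$. We choose $c_*$ at the end of Appendix D, and no earlier constant depends on it. Note that $T\ge4/c_*$.

### C.1. Row recursion

Let $\mu=b\pi$, $n=\mu T$ and $\delta_t=u_t-u^\star$. Define
$$a_t=\frac{\eta_t\pi}{\|w_t\|^2},\qquad \hat g_t=\frac1\mu\sum_{l=1}^b\mathbf 1\{x_t^{(l)}=i\}\,g(u_t,y_t^{(l)})=G(u_t)+\xi_t .$$
Since $\hat g_t\perp u_t$, the update becomes
$$u_{t+1}=\frac{u_t-a_t\hat g_t}{\sqrt{1+a_t^2\|\hat g_t\|^2}},\qquad a_{t+1}=\frac{\eta_{t+1}}{\eta_t}\cdot\frac{a_t}{1+a_t^2\|\hat g_t\|^2}.\tag{6}$$
In particular, $a_t\le\tau\mu$ and $a_{t+1}\le e^\gamma a_t$. The normalization in (6) is a projection onto the unit ball, so
$$\|\delta_{t+1}\|\le\|\delta_t-a_t\hat g_t\|,\qquad\|u_{t+1}-u_t\|\le a_t\|\hat g_t\|.\tag{7}$$

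Let $P$ be the projection onto the tangent space at $u^\star$, and let $H$ be the Hessian there. Assumption 1 gives $G(u^\star)=0$ and $I/K\preceq H\preceq CI$. On the whole sphere,
$$\|G(u)\|\le C\|\delta\|,\qquad G(u)=HP\delta+O(\|\delta\|^2),\qquad\|\delta-P\delta\|=\tfrac12\|\delta\|^2.\tag{8}$$

Expand the square in (7) and use $2\|\xi\|\|\delta\|\le\|\delta\|^2/(2K)+2K\|\xi\|^2$. This shows that, for a small constant $\bar a$,
$$\|\delta_{t+1}\|^2\le(1-a_t/K)\|\delta_t\|^2+4Ka_t\|\xi_t\|^2\qquad\text{if }a_t\le\bar a\text{ and }\|\delta_t\|\le R.\tag{9}$$
We also require $\bar a\le\min\{1/(K+1),1/(2\|H\|)\}$.

Call a run **regular** if the following three conditions hold:

- $\|\delta_t\|\le R$ for all $t\le T$;
- $a_t\|\hat g_t\|\le1$ for all $t<T$;
- $a_t\le\bar a$ for all $t\ge t_1$.

### C.2. Noise moments

We use Bernstein's inequality in Hilbert space [18]. Independent centered vectors with norms at most $B$ and total second moment at most $s^2$ have a sum of norm at least $x$ with probability at most $2\exp(-x^2/(2s^2+2Bx/3))$. Writing $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past, we obtain
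$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t\|\xi_t\|^2\le K^2/\mu,\qquad\mathbb P_t(\|\xi_t\|\ge x)\le2e^{-c\mu x^2/(1+x)}.\tag{10}$$
For $\mu\ge1$, every fixed conditional moment of $\sqrt\mu\|\xi_t\|$ is therefore bounded by a constant.

### C.3. Rows that stay below the stability threshold

Set $\varepsilon_0=\min\{\bar a,1/(12K^5)\}$.

**Lemma 7 (Sparse rows)** *If $\tau\mu\le\varepsilon_0$ and $c_*$ is small enough, the run is regular with probability at least $1-C/n$. Moreover,*
$$\mathbb E[\|\delta_t\|^2\mathbf 1_{\rm regular}]\le\|\delta_0\|^2+K^2\tau^2n\qquad(t\le T).$$

**Proof** Here $a_t\le\bar a$ at all times. Inside the cap, (7) and (10) give $\mathbb E_t\|\delta_{t+1}\|^2\le\|\delta_t\|^2+K^2\tau^2\mu$. Stopping at the first exit proves the second claim.

Let $m_t$ count the occurrences of the token in batch $t$. Since $\mathbb Ee^{m_t}\le e^{2\mu}$, we have $\tau m_t\le3\varepsilon_0$ for all $t$, except with probability $Te^{-\varepsilon_0/\tau}$. On this event, $a_t\|\hat g_t\|\le Ka_tm_t/\mu\le3K\varepsilon_0\le1/(4K)$, and (7) gives
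$$\|\delta_{t+1}\|^2-\|\delta_t\|^2\le Y_t:=\frac{a_t}\mu\sum_{l=1}^b\zeta_l,\qquad\zeta_l=\mathbf 1\{x_t^{(l)}=i\}\big(3K^2\varepsilon_0-2\langle g(u_t,y_t^{(l)}),\delta_t\rangle\big).$$

In the annulus $R-1/(2K)\le\|\delta_t\|\le R$, we have $\mathbb E_t\zeta_l\le-\pi/(4K^3)$ and $|\zeta_l|\le5K\mathbf 1\{x_t^{(l)}=i\}$. Hence $\mathbb E_te^{s\zeta_l}\le1$ for $0\le s\le s_0:=1/(100K^5)$. Because $a_t/\mu\le\tau$, it follows that $\mathbb E_te^{s_0Y_t/\tau}\le1$.

To leave the cap, the row must enter the annulus at distance at most $R-1/(4K)$ and then accumulate $\sum Y_t\ge1/(4K^2)$ over consecutive steps taken from the annulus. The maximal inequality for nonnegative supermartingales and a union bound over the entry time bound this probability by $Te^{-c/\tau}$. Since $n\le T/\tau$ and $1/\tau\ge(\log T)/c_*$, both failure probabilities are at most $C/n$. ■

## Appendix D. Frequent Rows at the Edge of Stability

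Let $a^\star=2/\|H\|$ be the stability threshold. Near $u^\star$ we use the coordinate $v=P\delta$. Let $\Phi_a(v)$ be the update (6) in this coordinate, with step size $a$ and no noise.

For $a\le2a^\star$ and $\|v\|\le1/2$, this map has bounded derivatives up to order three in $(a,v)$. It satisfies $\Phi_a(0)=0$, $D\Phi_a(0)=I-aH$ and $\Phi_0(v)=v$. Consequently,
$$\Phi_a(v)=(I-aH)v+O(a\|v\|^2)=(I-aH)v+B(v)+O\big(|a-a^\star|\|v\|^2+\|v\|^3\big),\tag{11}$$
where $B$ is the quadratic Taylor term of $\Phi_{a^\star}$. Noise changes the update by at most $a\|\xi\|$.

### D.1. Slightly unstable steps cause only small bursts

**Lemma 8 (Confinement)** *There is a small constant $\varepsilon>0$, with $6\varepsilon\le K^{-2}$, for which the following holds when $\gamma\le\varepsilon^2$. Suppose that $\|\delta_s\|^2\le\varepsilon/2$, and that $a_j\le(1+\varepsilon)a^\star$ and $\|\xi_j\|\le\varepsilon^2$ for $s\le j<t$. Then $\|\delta_t\|^2\le6\varepsilon$, and $a_j\|\hat g_j\|\le1$ for $s\le j<t$.*

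**Proof** Constants in this proof do not depend on $\varepsilon$. Define
$$Q(v)=\|v\|^2-\langle v,B(v)\rangle=(1+O(\|\delta\|))\|\delta\|^2 .$$
Initially $Q\le\varepsilon$, and we show inductively that $Q\le3\varepsilon$. Every step then has length $O(\sqrt\varepsilon)$, so the iterates stay in the coordinate chart. Primes denote values after one step.

If $Q\le\varepsilon$, then $\|v'\|\le(1+2\varepsilon)\|v\|+C\varepsilon$, and so $Q'\le2\varepsilon$. It remains to control an excursion in the range $\varepsilon<Q\le3\varepsilon$.

**Step 1: Change in $Q$.** If $a\le a^\star/2$, the first expansion in (11) gives $Q'-Q\le-ca\varepsilon+Ca\varepsilon^{3/2}\le0$.

Now let $a\ge a^\star/2$. Put $A=I-aH$ and $e=v+Av$. In an eigenbasis of $H$, let $D=\sum_j|2-a\lambda_j|v_j^2$. Since $(1-a\lambda_j)^2-1=-a\lambda_j(2-a\lambda_j)$ and $c\le a\lambda_j\le2+2\varepsilon$,
$$\|Av\|^2\le\|v\|^2-cD+C\varepsilon^2,\qquad\|e\|^2\le2D,\qquad D\ge c\varepsilon(a^\star-a)_+ .$$
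The second expansion in (11), together with $Av=-v+e$, gives
$$\|v'\|^2=\|Av\|^2-2\langle v,B(v)\rangle+O\big(\varepsilon\|e\|+\varepsilon^{3/2}|a-a^\star|+\varepsilon^2\big),$$
$$\langle v',B(v')\rangle=-\langle v,B(v)\rangle+O(\varepsilon\|e\|+\varepsilon^2).$$
The cubic terms cancel in $Q'-Q$. Absorbing $\varepsilon\|e\|$ by Young's inequality yields
$$Q'-Q\le C\varepsilon^2-c\varepsilon(a^\star-a)_+ .$$
Thus $Q$ can increase only when $a>a^\star-C_1\varepsilon$, for a constant $C_1$, and then by at most $C\varepsilon^2$.

**Step 2: Change in $a$.** During the excursion, $\|\hat g\|\ge\|\delta\|/K-\varepsilon^2\ge c\sqrt\varepsilon$. By (6), $a'\le a-c\varepsilon$ if $a\ge a^\star/2$, and $a'\le e^\gamma a^\star/2$ otherwise. After at most $C$ steps we therefore have $a\le a^\star-C_1\varepsilon$, and this persists until the excursion ends. Hence $Q\le2\varepsilon+C\varepsilon^2\le3\varepsilon$ throughout. ■

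### D.2. Noise exposes an instability quickly

Fix this $\varepsilon$ and treat it as a constant from now on. The points $2/\lambda_j$ cut $[a^\star,(1+\varepsilon)a^\star]$ into at most $K$ intervals. Let $J=[a_-,a_+]$ be the middle third of the longest one.

For $a\in J$, split a tangent vector as $X=X_++X_-$, according to whether $a\lambda_j>2$ or $a\lambda_j<2$. The splitting does not depend on $a\in J$, and the first component includes the top eigenspace. For some constant $\kappa\in(0,1)$, the matrix $A=I-aH$ satisfies
$$\|AX_+\|\ge(1+\kappa)\|X_+\|,\qquad\|AX_-\|\le(1-\kappa)\|X_-\| .$$

The next lemma is a finite-time form of the principle that noise repels iterates from unstable points [17].

**Lemma 9 (Escape)** *There are constants $\theta\in(0,1/K]$ and $c_1\in(0,1)$ such that, for $\mu\ge1$ and $s+h<T$,*
$$\mathbb P\big(a_t\in J,\ \|\delta_t\|\le\theta,\ \|\xi_t\|\le\theta\ \text{ for all }s\le t\le s+h\big)\le25\mu(1-c_1)^h .$$

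**Proof** Condition on a past with $a_t\in J$ and $\|\delta_t\|\le\theta$. Set $X=\sqrt\mu\,v_t$ and $Z=-a_t\sqrt\mu\,P\xi_t$. The vector $Z$ is centered and has bounded moments by (10). Assumption 1(c) gives $\mathbb E_t\|Z_+\|^2\ge c$. When $\|\xi_t\|\le\theta$, (6) and (8) show that $X'=\sqrt\mu\,v_{t+1}$ satisfies
$$\|X'-(AX+Z)\|\le C\theta(\|X\|+\|Z\|).\tag{12}$$

**Step 1: A function with positive drift.** Let $\psi(X)=\sqrt{1+\|X\|^2}$. By Jensen's inequality, $\mathbb E_t\psi(Y+Z_+)\ge\psi(Y)$ for every $Y$.

For $\|Y\|\le2$, the gap in this inequality is at least a constant. Indeed, $\nabla^2\psi\succeq\psi^{-3}I$, and the Paley–Zygmund and Markov inequalities give $\mathbb P_t(c\le\|Z_+\|\le C)\ge c$. Using this gap when $\|X_+\|\le1$, and the expansion of $A$ otherwise, we get
$$\mathbb E_t\psi(AX_++Z_+)\ge\psi(X_+)+c(1+\|X_+\|).$$
The triangle inequality gives
$$\mathbb E_t\psi(AX_-+Z_-)\le\psi(X_-)-\kappa\|X_-\|+C.$$
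For a small constant $\omega\in(0,1)$, the function $U(X)=\psi(X_+)-\omega\psi(X_-)$ therefore satisfies $\mathbb E_tU(AX+Z)\ge U(X)+c(1+\|X\|)$.

By (12), on the event $\|\xi_t\|\le\theta$,
$$U(X')\ge\tilde U:=U(AX+Z)-C\theta(\|X\|+\|Z\|).$$
Write $U=U(X)$ and note that $|U|\le1+\|X\|$. For small $\theta$, there is a constant $\nu\in(0,1)$ such that
$$\mathbb E_t\tilde U\ge y:=U+\nu(1+|U|).$$
Since $\tilde U$ is Lipschitz in $Z$, the variable $\tilde Z=\tilde U-\mathbb E_t\tilde U$ has bounded moments.

**Step 2: A contracting potential.** For $M\ge1$, let $\varphi(x)=\sqrt{M^2+x^2}-x$. This function is positive, decreasing and convex. It satisfies
$$(\log\varphi)'(x)=-(M^2+x^2)^{-1/2},\qquad\varphi''\le2|\varphi'|/M,\qquad\varphi''(x+r)\le(1+|r|)^3\varphi''(x).$$
Taylor's formula gives
$$\mathbb E_t\varphi(\tilde U)\le\mathbb E_t\varphi(y+\tilde Z)\le\varphi(y)+C|\varphi'(y)|/M .$$
Convexity gives $\varphi(U)-\varphi(y)\ge\nu|\varphi'(y)|$, and the formula for $(\log\varphi)'$ gives $\varphi(y)\le e^{-\nu/(M+1)}\varphi(U)$. Taking $M$ to be a large constant, we obtain
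$$\mathbb E_t\varphi(\tilde U)\le\tfrac12\big(\varphi(U)+\varphi(y)\big)\le(1-c_1)\varphi(U).$$

**Step 3: Iteration.** While $\|\delta_t\|\le\theta$, we have $|U|\le2\sqrt\mu$. Hence $\varphi(U)$ lies between $M^2/(M+4\sqrt\mu)$ and $M+4\sqrt\mu$, and the ratio of these bounds is at most $25\mu$. Set the potential to zero once a condition in the lemma fails, iterate Step 2 for $h$ steps, and apply Markov's inequality. ■

### D.3. The warm-up phase

**Proposition 10 (Dense rows)** *Suppose $\tau\mu>\varepsilon_0$ and $c_*$ is small enough. With probability at least $1-C/n^2$, the run is regular and*
$$\max_{t<T}\|\xi_t\|\le\sigma:=C\sqrt{(\log n)/\mu}.$$

**Proof** We have $\mu\ge\varepsilon_0(\log T)/c_*$, so $\sigma\to0$ uniformly as $c_*\to0$. The noise bound follows from (10) and a union bound. Take $h=\lceil C\log n\rceil$. By Lemma 9, except with probability $n^{-2}$, the event in that lemma fails for every $s$. We work on the intersection of these two good events.

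Since $n\le N$, we have $\gamma h\le Cc_*$. Choose $c_*$ so small that $\gamma\le\varepsilon^2$, $\sigma\le\min\{\varepsilon^2,\theta/(2K)\}$, and
$$e^{\gamma(h+2)}<\min\Big\{\frac{a_+}{a_-},\ 1+\frac{a_-^2\theta^2}{4K^2}\Big\}.\tag{13}$$

**Step 1: Approach.** Let $t_0$ be the first time with $a_{t_0}>\bar a$. Until then, (9) keeps the row in the cap, and $a_t\|\hat g_t\|\le\bar a(K+1)\le1$. If there is no such time, the run is regular.

Otherwise, $a_0\le\tau/T\le\bar a/e$ implies $t_0>1/\gamma$. The $\lfloor1/\gamma\rfloor$ steps before $t_0$ all have $a_t\ge\bar a/e$. For small $c_*$, (9) then gives
$$\|\delta_{t_0}\|^2\le4e^{-c/\gamma}+4K^2\sigma^2\le\varepsilon/2 .$$

**Step 2: The step size never crosses $J$.** We prove by induction on $t\ge t_0$ that $\|\delta_t\|^2\le6\varepsilon$ and $a_t\le a_+$. Both hold at $t_0$. At a later time, the first bound follows from Lemma 8 and the induction hypothesis.

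Suppose the second bound fails at $t$. Let $s$ be such that $a_{s-1}<a_-$ and $a_s,\dots,a_t\ge a_-$. By (13), $t>s+h+1$, and $a_s,\dots,a_{s+h}$ lie in $J$. On the good event, some $j\in[s,s+h]$ has $\|\delta_j\|>\theta$. Then $\|\hat g_j\|\ge\theta/K-\sigma\ge\theta/(2K)$, and (6) and (13) give
$$a_{j+1}\le\frac{a_-e^{\gamma(h+2)}}{1+a_-^2\theta^2/(4K^2)}<a_- .$$
This contradicts the choice of $s$.

**Step 3: The drop.** Lemma 8 also gives $a_t\|\hat g_t\|\le1$ for $t\ge t_0$. Finally, $a_{t_1}\le c_*e^\gamma a_+\le\bar a$ for small $c_*$, and $a_t$ is nonincreasing afterwards. The run is therefore regular. ■

We now fix $c_*$ small enough for Lemma 7 and Proposition 10.

## Appendix E. Proof of the Per-Token Risk Bound (Theorem 3)

**Proof** There are four steps.

**Step 1: Rare rows.** Suppose $\tau n\le1$. By (7), (8) and (10),
$$\mathbb E\|\delta_{t+1}\|^2\le(1+C\tau\mu)^2\,\mathbb E\|\delta_t\|^2+K^2\tau^2\mu .$$
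Iterating and applying Jensen's inequality gives
$$\mathbb E\|\bar u-u^\star\|^2\le e^{C\tau n}\big(\|\delta_0\|^2+K^2\tau^2n\big),\tag{14}$$
which proves (3) in this case.

From now on let $\tau n>1$. By Lemma 7 and Proposition 10, irregular runs contribute at most $C/n$ to the risk. Steps 2 and 3 are deterministic statements about a regular run.

**Step 2: The step size does not collapse.** Let $\rho_t=1/a_t$ and $S^2=\sum_{t<T}\|\xi_t\|^2$. By (6),
$$\rho_{t+1}=\frac{\eta_t}{\eta_{t+1}}\big(\rho_t+a_t\|\hat g_t\|^2\big)\le\frac{2\eta_t}{\eta_{t+1}}\rho_t .$$
On any interval $[s,t)$ on which $a_j\le\bar a$, we can sum (9) and use $\|\hat g_j\|^2\le C\|\delta_j\|^2+2\|\xi_j\|^2$. This yields
$$\sum_{s\le j<t}a_j\|\hat g_j\|^2\le C\|\delta_s\|^2+CS^2\max_{s\le j<t}a_j.\tag{15}$$

Let $s\le t_1-1$ be the smallest index such that $\rho_j\ge1/\bar a+S$ for all $s\le j<t_1-1$. By (15),
$$\rho_{t_1-1}\le e^{-\gamma(t_1-1-s)}\rho_s+C(1+S).$$
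If $s=0$, the first term equals $e^\gamma/(\tau\mu)$. Otherwise $\rho_s\le2\rho_{s-1}\le2(1/\bar a+S)$. In both cases, $\rho_{t_1}\le C(1/(\tau\mu)+1+S)$.

After $t_1$, the sequence $\rho_t$ is nondecreasing. We claim that
$$\rho_T-\rho_s\le C(\|\delta_s\|^2+S)\qquad(s\ge t_1).\tag{16}$$
If $\rho_s\ge S$, this is (15). Otherwise $S>\rho_s\ge1$, and we apply (15) from the first time at which $\rho\ge S$. At that time $\rho\le2S$, so $\rho_T\le CS$. If there is no such time, then $\rho_T<S$. This proves (16), and hence
$$\rho_t\le C\Big(\frac1{\tau\mu}+1+S\Big)\qquad(t_1\le t\le T).\tag{17}$$

**Step 3: Averaging.** We combine the summation by parts of [19] with an AdaGrad-type regret bound [6]. All sums in this step run over $t_2\le t<T$, where $t_2=2t_1$. Set
$$\Gamma=\sum a_t\|\hat g_t\|^2=\rho_T-\rho_{t_2},\qquad\Delta=\rho_{t_2}\|\delta_{t_2}\|+\rho_T\|\delta_T\| .$$
By (16), $\Gamma\le C(\Delta+S)$.

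Equation (6) gives $\|\hat g_t-\rho_t(\delta_t-\delta_{t+1})\|\le a_t\|\hat g_t\|^2/2$. Summing by parts yields $\|\sum\hat g_t\|\le\Delta+3\Gamma$. By (8),
$$\sum\delta_t=-H^{-1}P\sum\xi_t+O\Big(\Delta+\Gamma+\sum\|\delta_t\|^2\Big).\tag{18}$$

Next, (7) gives $2\langle\hat g_t,\delta_t\rangle\le\rho_t(\|\delta_t\|^2-\|\delta_{t+1}\|^2)+a_t\|\hat g_t\|^2$. Summing by parts again and using Assumption 1(b),
$$\frac2K\sum\|\delta_t\|^2\le2\Delta+5\Gamma+2\Big|\sum\langle\xi_t,\delta_t\rangle\Big| .$$
The window contains at least $T/2$ iterates, so
$$T\|\bar u-u^\star\|\le C\Big(\Big\|\sum\xi_t\Big\|+\Big|\sum\langle\xi_t,\delta_t\rangle\Big|+S+\Delta\Big).\tag{19}$$

**Step 4: Expectations.** By (10) and the orthogonality of martingale differences, each of the first three terms in (19) has second moment at most $CT/\mu$. They contribute $C/n$ to the risk. It remains to bound $\Delta$.

If $\tau\mu\le\varepsilon_0$, then (17) and Lemma 7 give
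$$\frac{\mathbb E[\Delta^2\mathbf 1_{\rm regular}]}{T^2}\le\frac Cn+C\,\frac{\|\delta_0\|^2+\tau^2n}{(\tau n)^2},$$
which proves (3).

If $\tau\mu>\varepsilon_0$, then $\rho_t\le C(1+S)$ for $t\ge t_1$. When $S\ge1$, this gives $\Delta\le CS$. Whenever $S$ is bounded by a constant, we have $c\le a_t\le\bar a$ for $t\ge t_1$. Since $t_2-t_1\ge L^2$, (9) then gives
$$\|\delta_t\|\le C/N+2K\max_j\|\xi_j\|\qquad(t\ge t_2).\tag{20}$$
In both cases $\Delta\le C(S+1/N)$, and (3) follows.

Finally, suppose $\mu\ge\max\{TL,1/\tau\}$. On the event of Proposition 10, $S^2\le T\sigma^2\le C$. Hence $a_t\asymp1$ and $\|w_t\|^2=c_*\tau\mu/a_t\asymp\tau\mu$ for $t\ge t_1$. ■

## Appendix F. Proofs for Critical Batch Size

### F.1. Proof of Corollaries 4 and 5

**Proof** We have $\|\bar W_{i,:}-q_i\|\le2\|\bar u_i-u_i^\star\|$. Multiplying (3) by $\pi_i$, summing, and using Lemma 2(a) proves Corollary 4. Below, $\|q\|^2=2\mathcal E(0)$ denotes the common squared norm of the rows.

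(a) Since $\tau\le\|q\|^2$, (3) bounds the error of row $i$ by a constant times
$$\|q\|^2\min\{1,1/(\tau n_i)\}\le\frac{\|q\|^2}\tau\min\{\|q\|^2,1/n_i\}.$$
Summing with weights $\pi_i$ gives the risk bound. For $\alpha\le1$, we have $\mathcal E(0)=\sum_kk^{-2\alpha}/(2z^2)\lesssim(\log V)^{-2}$. Taking $T\asymp L^2$ gives the bound on $b_{\rm crit}$.

(b) For large $V$, we have $\tau=\|q\|^2\asymp z^{-2}$. Put $s=\tau N/z$, so that $\tau n_i=s/i$. By (3), a row with $i\le s$ has relative error at most $Ci/s$. By (14) and Lemma 2(a), a row with $i>s$ has relative error at most $(1+\|q\|^2)(1+Cs/i)$. Therefore
$$r_{\rm total}\le\sum_{i>s}\pi_i+\frac Cz\le\frac{\log(V/s)+C}{\log V}.$$
Substituting $s\asymp V^\beta/(\log V)^3$ proves the claim.

(c) All rows satisfy $\mu\ge\max\{TL,1/\tau\}$ eventually, and the estimates below are uniform over rows. The failure event of Proposition 10 contributes $O(n^{-2})$. Outside it, (20) gives $\|\delta_t\|\le C\sigma$ on the averaging window. The remainder in (18) is then $O(\sigma+T\sigma^2)$. Its ratio to $\sqrt{T/\mu}$ is $O(\sqrt{L/T}+L\sqrt{T/\mu})=o(1)$.

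Let $\xi_t^\star$ be the noise of batch $t$ evaluated at $u^\star$. Since $g$ is Lipschitz, the martingale differences $\xi_t-\xi_t^\star$ have second moments at most $C\,\mathbb E\|\delta_t\|^2/\mu=o(1/\mu)$. We may therefore replace $\xi_t$ by $\xi_t^\star$ in (18).

Let $\mathsf J$ be the invertible map $v\mapsto2v^+$ on the tangent space. Then $H=\mathsf J^\top\mathsf J$ and $g(u^\star,y)=\mathsf J^\top(q_i-y)$, so
$$-\mathsf JH^{-1}\xi_t^\star=\frac1\mu\sum_{l}\mathbf 1\{x_t^{(l)}=i\}(y_t^{(l)}-q_i).$$
This vector has second moment $(1-\|q\|^2)/\mu$. The window has length $(1-o(1))T$, and hence
$$\mathbb E\|\bar W_{i,:}-q_i\|^2\le(1+o(1))\frac{1-\|q\|^2}{n_i}.$$
Multiply by $\pi_i/2$ and sum over $i$. ■

### F.2. Proof of Proposition 6

**Proof** (a) This is the classical polynomial argument. By induction, the mean output in row $i$ is $(1-p(\pi_i))q_i$, where $p$ has degree at most $T$ and $p(0)=1$. Thus $r_{\rm total}\ge\sum_i\pi_ip(\pi_i)^2$. We may assume that this sum is at most one and that $V\ge CzT^9$.

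The odd polynomial $f(x)=xp(x^2)$ has degree at most $D=2T+1$ and satisfies $|f(\pm\sqrt{\pi_i})|\le1$. Let $m=\lceil\alpha D^2\rceil$. For large $C$, every point of $I=[-\sqrt{\pi_m},\sqrt{\pi_m}]$ is within $\sqrt{\pi_m}/(2D^2)$ of a node $\pm\sqrt{\pi_i}$ with $i\ge m$.

Markov's inequality for polynomials states that $\sup_I|f'|\le D^2\pi_m^{-1/2}\sup_I|f|$. It gives first $\sup_I|f|\le2$ and then $\sup_I|f'''|\le2D^6\pi_m^{-3/2}$. Taylor's formula at zero yields, for $i\ge m$,
$$|p(\pi_i)-1|\le D^6\pi_i\pi_m^{-3/2}\lesssim\sqrt z\,T^{6+3\alpha}i^{-\alpha}.$$
Since $\alpha\ge1$, this is at most $1/2$ when $i\ge CzT^9$.

(b) Here $z^{-2}\le\|q\|^2\le2z^{-2}$ and $\|g\|\le6$. The norms $\|w_{i,t}\|$ are nondecreasing. By (7), the conditional expected length of the path of $W_{i,:}$ after time $s$ is at most
$$12\pi_i\eta_0\Lambda/\|w_{i,s}\|^2.\tag{21}$$
Let $a=\eta_0\pi_1$.

Suppose first that $a\le80\Lambda z^2$. For $i^\alpha\ge1920z^3\Lambda^2$, (21) with $s=0$ is at most $1/(2z)\le\|q\|/2$. Each such row retains relative error at least $1/4$.

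Suppose instead that $a>80\Lambda z^2$. The count of the most likely bigram in the first batch is binomial with mean $b/z^2\ge1$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/8$. On that event, row 1 has $\|\hat g_0\|\ge1/z$. After one step, its embedding has squared norm at least $a^2/z^2$ and its prediction has norm at least $1.9$.

By (21), the expected remaining path length of this row is at most $12\Lambda z^2/a\le0.15$. Since $\|q\|\le1$, the output row has conditional expected distance at least $3/4$ from $q_1$. Hence
$$r_{\rm total}\ge\frac{\pi_1}{\|q\|^2}\cdot\frac18\cdot\frac9{16}\ge\frac1{32}.\qquad■$$
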